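# The Exact Value of Batching in Cloud Container Auctions with Small Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Zhou and Li proposed deciding bids for container jobs in batches. They stated a competitive ratio $k$ with $k-1=\ln(k\varpi)$, where $\varpi$ compares the highest unit value with a promised level of welfare. This ratio does not depend on the batch interval. We determine the optimal ratio when bids are small and deadlines reach at most $q$ batch intervals ahead. For any class of jobs with a value ceiling and either a value floor or a welfare promise, the optimal ratio is the value of a program about a single time slot. A truthful-in-expectation auction approaches this value. No randomized algorithm beats it, provided that batch intervals contain many slots and jobs may contain idle containers.

With only a ceiling per container and a welfare promise, and with $\varpi\ge e/2$, the optimal ratio solves $k_q=q-(q-1)(k_q\varpi)^{-1/(q-1)}$. As $q$ grows, it increases to exactly the constant $k$. If the ceiling applies only to a job's total volume, identical jobs force a ratio arbitrarily close to $q$.

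## I. Introduction

A cloud job often consists of several containers that must run in a prescribed order before a deadline. Its owner values only the completed job, so an auction for container services sells bundles of resources spread over time. Many owners can also wait for an admission decision. The provider can then collect bids for $\theta$ time slots and compare them before committing capacity.

Ma, Zhou and Li [1] introduced such batch auctions. For their exponential prices they state the competitive ratio $k>1$ given by

$$k-1=\ln(k\varpi),\qquad \varpi=\frac{D}{\sigma F}. \tag{1}$$

Here $D$ and $F$ bound the value of a unit of resource, and $\sigma$ is an occupation rate. The interval $\theta$ does not appear in (1), and its optimization is left open in [1, Sec. V-D]. This raises two questions. Can $k$ be improved? How much can batching contribute?

The relevant parameter is the number $q$ of batches that can compete for one slot. The auction itself may run for arbitrarily many batches. A job can therefore combine a nearby slot, on sale for the last time, with a distant slot, on sale for the first time.

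We answer both questions for small bids. ***First***, we characterize the optimal ratio for every $q$ and every job class allowed in Sec. III (Theorem 1). The upper bound is a truthful-in-expectation auction. The lower bound, for large $\theta$, covers every algorithm that commits to each bid in less than $\theta$ slots. Thus neither abandoning truthfulness nor replacing the batch clock by a sliding delay improves the worst case. ***Second***, we evaluate this ratio in three cases.

- With a ceiling per container and a welfare promise, it is an explicit number $k_q(\varpi)$ (Theorem 6). For $\varpi\ge e/2$, the constant in (1) is exactly the best guarantee that holds for all $q$. For $\varpi=10$ that constant is $4.89$, whereas $k_4=3.04$.
- If every job also has unit value at least $F$, it is $k_q(D/F)-o(1)$ as $D/F\to\infty$, uniformly in $q$ and $\sigma$ (Theorem 7). So the term $\ln\ln\varpi$ implicit in (1) is necessary.
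- If $D$ bounds only the bid divided by the job's total volume, as it is defined in [1], the ratio can approach $q$. This happens even when $D=F$ and the optimum nearly fills the cloud (Theorem 8).

Both bounds come from one system of linear inequalities. A solution tells each slot how much capacity to offer at each reserve price. If there is no solution, Farkas' lemma gives a mixture of price paths and a way to group them into jobs. Because the horizon rolls forward, every batch sees slots of all $q$ ages, and so any such mixture can be realized as an input.

Sec. II reviews earlier work and Sec. III gives the model and main theorem. Sec. IV describes the auction. Sec. V analyzes it and proves the lower bound. Sec. VI evaluates the ratio, and Sec. VII concludes.

## II. Related Work

On batches, the closest result is by Feng and Niazadeh [2]. They prove that $1/(1-(1-1/q)^q)$ is optimal for $q$-stage fractional vertex-weighted matching and for allocation with free disposal. Like our auction, their algorithm solves a regularized program in each stage. Their constant is our $k_q(1)$. Lee and Singla [3] study batches of graph edges and settle the case of two batches. Xu, Glynn and Ye [4] study batching under stochastic arrivals. We know of no earlier exact ratio for all-or-nothing bundles with a general number of batches.

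Without batches, exponential prices give logarithmic ratios for routing, packing and combinatorial auctions [5]–[7]. The leading term is known for fractional hypergraph matching [8] and online job assignment [9]. Exact ratios are known for single items with several prices [10] and for fractional matching in 3-uniform hypergraphs [11].

Several of our tools come from earlier work. Each slot follows a version of the threat-based rule for one-way trading of El-Yaniv *et al.* [12]. Increasing price sequences are the standard hard inputs for one resource [12], [13]. Randomly shrinking choice sets go back to Karp, Vazirani and Vazirani [14], and Feng *et al.* [15] realize shrinking choice sets by recursive intervals. Our rounding is the Beck–Fiala argument [16]. Combining fractional VCG payments with a rounding that preserves marginals follows Lavi and Swamy [17].

## III. The Cloud Container Auction Model

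### A. Bids and Batches

We use the model of [1]. There are $T$ slots and $R$ resource types with capacities $C_r$, measured in a common unit at fixed exchange rates. A *cell* is a pair $e=(r,t)$, with capacity $C_e=C_r$. Let $\mathbb C=\sum_e C_e$.

Job $i$ has an arrival time $t_i$, a deadline $d_i$, a bid $B_i$ and an acyclic graph of containers. Container $m$ needs $N_{im}$ slots and uses $h^r_{im}\ge0$ units of type $r$ in each. It may be suspended, and it may start only after its predecessors finish. A container with no demand is *idle* and models a waiting period.

Job $i$ belongs to batch $b=\lceil t_i/\theta\rceil$. At time $b\theta$ the provider either rejects it or irrevocably assigns it a schedule within $[b\theta,d_i]$. Let $\Gamma_i$ be its set of schedules, and let $f_i^S(e)$ be the demand of schedule $S$ on cell $e$. We assume

$$d_i<(b+q)\theta$$

for a known integer $q\ge2$. Hence at most $q$ batches can use any cell.

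As in [1], $OPT$ is the largest total bid of a set of jobs that have schedules respecting all capacities. An algorithm is *$c$-competitive* if its expected welfare is at least $OPT/c$. Truthfulness refers to the bid $B_i$.

### B. Job Classes

The *volume* of job $i$ is $V_i=\sum_{m,r}N_{im}h^r_{im}>0$. Its *profile* is $(v;\omega_1,\dots,\omega_\ell)$, where $v=B_i/V_i$. The *shares* $\omega_1,\dots,\omega_\ell$ list the positive numbers $h^r_{im}/V_i$, each repeated $N_{im}$ times, so they sum to one.

A *class with ceiling $D$* is any nonempty set $\mathcal J$ of profiles satisfying

$$0<v\le D\omega_m\quad\text{for all }m. \tag{2}$$

In words, a unit price of $D$ on any one cell that a job uses exhausts its bid. The *floor* $F\ge0$ is the infimum of $v$ over the class.

Fix a *welfare promise* $\beta\ge0$. An input is *admissible* if its profiles lie in $\mathcal J$ and $OPT\ge\beta\,\mathbb C$. It is *$\varepsilon$-small* if $V_i\le\varepsilon\min_r C_r$ for all $i$. The provider knows $\mathcal J$ and $\beta$. Throughout, we assume

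$$\max(F,\beta)>0,\qquad \beta<\sup\nolimits_{\mathcal J}v .$$

For one resource type, the analysis in [1] uses $\sigma$ to obtain the promise $\beta=\sigma F$ [1, Lemma 2]. It also needs (2), because the price $D$ of a full cell must satisfy the dual constraint of every schedule through that cell. Sec. VI-C shows what happens when only $v\le D$ is assumed.

### C. The One-Cell Program

A *ladder* is a random variable $Y$ with values $0<y_1<\dots<y_n\le D$, called *rungs*, such that $n\le q$ and

$$\Pr[Y\ge y_j]=y_1/y_j\quad\text{for all }j.$$

Put $\mathrm{rev}(Y)=y_1$. We also count the constant $0$ as a ladder with one rung and $\mathrm{rev}=0$.

Let $c^*=c^*(\mathcal J,\beta,q)$ be the infimum of all $c\ge1$ for which some $\lambda\in[0,1)$ and $p:[0,D]\to[0,\infty)$ satisfy

$$\mathbb E\,p(Y)\le\lambda\beta+\alpha\,\mathrm{rev}(Y), \tag{3a}$$

$$\sum_m\omega_m p(y_m)+\alpha\,(v-\omega\cdot y)^+\ge v. \tag{3b}$$

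Here $\alpha=(1-\lambda)c$. Constraint (3a) ranges over all ladders. Constraint (3b) ranges over all profiles in $\mathcal J$ and all $y\in[0,D]^\ell$.

For fixed $c$, the system is linear in $(\lambda,p)$. Each rung contributes at most $\mathrm{rev}(Y)$ to $\mathbb EY$, so $\lambda=0$ and $p(y)=y$ show that $c^*\le q$.

**Theorem 1.** *(a) For every $c>c^*$ there are $\varepsilon>0$ and a truthful-in-expectation batch auction that is $c$-competitive on admissible $\varepsilon$-small inputs, for all $\theta$ and $T$.*

*(b) Let $1\le c<c^*$ and $\varepsilon>0$. If $\theta$ and $T/\theta$ are large enough, no randomized algorithm is $c$-competitive on admissible $\varepsilon$-small inputs. This holds for every algorithm that fixes each job's admission and schedule less than $\theta$ slots after its arrival.*

Part (a) follows from Theorems 2–4, and part (b) from Theorem 5.

## IV. Batch Auction Algorithm with Reserve Prices

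### A. The Batch Algorithm

Fix a solution $(c,\lambda,p)$ of (3), a price grid $G=\{\delta,2\delta,\dots,D\}$ and $\varepsilon<1/(2q)$. Each cell keeps an *account* $P_e$, initially $\lambda\beta$. Before a batch that can use it, the cell announces the supply curve

$$s_e(0)=0,\qquad s_e(g)=\frac{C_e}{\alpha}\max_{g'\in G,\ g'\le g}\frac{(p(g')-P_e)^+}{g'}\quad(g\in G).$$

Its *lot* $g$ has size $s_e(g)-s_e(g-\delta)$ and reserve price $g$ per unit. The jobs of the batch compete for the lots in the following linear program:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i,S}B_ix_{iS}-\sum_{e,g}g\,o_{eg}\\
\text{subject to}\quad&\sum_{S\in\Gamma_i}x_{iS}\le1&&\forall i,\\
&\sum_{i,S}f_i^S(e)x_{iS}\le\sum_g o_{eg}&&\forall e,\\
&x_{iS}\ge0,\quad 0\le o_{eg}\le s_e(g)-s_e(g-\delta).
\end{aligned}\tag{4}
$$

Let $u_i$ and $\kappa_e$ be optimal dual variables for the first two families of constraints. Let $\Lambda$ be the optimal value, and $\Lambda_{-i}$ the optimal value without job $i$.

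**Algorithm 1: $A_{lot}$, for one batch.**

1. Form the lots and solve (4) and its dual.
2. Put $X_i=\sum_Sx_{iS}$ and $w_e=\sum_{i,S}f_i^S(e)x_{iS}$.
3. Increase each $P_e$ by $\alpha\kappa_ew_e/C_e$.
4. Round $(1-2q\varepsilon)x$ by Lemma 1, and commit to the selected schedules.
5. Charge each winner $\pi_i/X_i$, where $\pi_i=B_iX_i-(\Lambda-\Lambda_{-i})$.

Separating the dual of (4) amounts to finding a cheapest schedule at fixed prices, ignoring capacities. Given such a routine, for instance the dynamic program for service chains in [1], the ellipsoid method solves (4) in time polynomial in the input size, $q\theta$ and $|G|$.

### B. The Rounding Sub-algorithm

**Lemma 1.** *Let $x\ge0$ satisfy $\sum_Sx_{iS}\le1$ for all $i$, and let all volumes be at most $\Delta$. One can randomly select at most one schedule per job so that $(i,S)$ is selected with probability $x_{iS}$, and no cell ever exceeds its fractional load by more than $2\Delta$.*

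*Proof:* Give each job an empty schedule, so that its variables sum to one. Suppose $n>0$ variables are fractional. They belong to at most $n/2$ jobs. Call a cell *heavy* if the schedules of these variables have total demand greater than $2\Delta$ on it. Fewer than $n/2$ cells are heavy.

So some nonzero direction in the fractional variables preserves every job's sum and every heavy cell's load. Move along it or against it until a variable becomes integral, with probabilities chosen to make the expected move zero. Repeat until all variables are integral.

A cell's load is unchanged while the cell is heavy. Afterwards the load can rise by at most $2\Delta$ in total. ∎

## V. Analysis of the Auction and the Lower Bound

### A. Truthfulness

**Theorem 2.** *$A_{lot}$ is truthful in expectation, and each winner pays between zero and its bid.*

*Proof:* The lots offered to job $i$ and the number $\Lambda_{-i}$ do not depend on $B_i$. Let $\bar B_i$ be the true value. The expected utility is $(1-2q\varepsilon)(\bar B_iX_i-\pi_i)$. The second factor is the objective of (4) at the chosen solution, evaluated with $\bar B_i$, minus $\Lambda_{-i}$. Bidding $\bar B_i$ maximizes it.

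Finally, $\Lambda-B_iX_i\le\Lambda_{-i}\le\Lambda$ gives $0\le\pi_i\le B_iX_i$. ∎

### B. Solution Feasibility

Reserve prices are positive, so $w_e=\sum_go_{eg}$. By complementary slackness, lots with $g<\kappa_e$ are sold out and lots with $g>\kappa_e$ are untouched.

**Lemma 2.** *After a batch, $P_e\ge p(0)$, and $P_e\ge p(g)$ for every $g\in G$ with $g<\kappa_e$.*

*Proof:* The zero ladder gives $p(0)\le\lambda\beta\le P_e$. If $g<\kappa_e$, then $w_e\ge s_e(g)$. The account therefore rises by at least $\alpha g\,s_e(g)/C_e$, which covers its previous shortfall from $p(g)$. ∎

**Theorem 3.** *On $\varepsilon$-small inputs, $A_{lot}$ never exceeds a capacity.*

*Proof:* Fix a cell. Number the batches in which it sells a positive amount as $1,\dots,n$, where $n\le q$. In batch $j$, let $w_j$ be the amount sold, $\kappa_j$ the dual price and $g_j\le\kappa_j$ the highest lot used. Let $P_j$ be the account afterwards, with $P_0=\lambda\beta$.

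Lot $g_j$ is nonempty, so the maximum defining $s_e(g_j)$ is positive and attained at $g_j$. Since $w_j\le s_e(g_j)$,

$$p(g_j)\ge P_{j-1}+\frac{\alpha}{C_e}g_jw_j\ge\lambda\beta+\frac{\alpha}{C_e}\sum_{l\le j}g_lw_l. \tag{5}$$

In particular $p(g_j)>P_{j-1}$. For $j\ge2$, Lemma 2 then gives $g_j\ge\kappa_{j-1}\ge g_{j-1}$.

If $n\ge1$, let $Y$ be the ladder on the distinct values among the $g_j$. For each rung, apply (5) to the last $j$ with that value. Taking expectations,

$$\mathbb E\,p(Y)\ge\lambda\beta+\frac{\alpha}{C_e}\sum_l w_l\,g_l\Pr[Y\ge g_l]=\lambda\beta+\frac{\alpha}{C_e}\,\mathrm{rev}(Y)\sum_lw_l .$$

By (3a), $\sum_lw_l\le C_e$. After scaling and at most $q$ roundings, the load is at most $(1-2q\varepsilon)C_e+2q\varepsilon C_e=C_e$. ∎

### C. Competitive Ratio

**Theorem 4.** *On admissible $\varepsilon$-small inputs, the expected welfare of $A_{lot}$ is at least*

$$(1-2q\varepsilon)\Big(\frac1c-\frac{\delta}{\max(F,\beta)}\Big)OPT .$$

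*Proof:* Let $W=\sum_iB_iX_i$, summed over all batches. The expected welfare is $(1-2q\varepsilon)W$. Within each batch, complementary slackness gives $\sum_iB_iX_i=\sum_iu_i+\sum_e\kappa_ew_e$. Hence the final accounts satisfy

$$\sum_eC_eP_e+\alpha\sum_iu_i=\lambda\beta\,\mathbb C+\alpha W. \tag{6}$$

Take a job $i$ that the optimum serves with schedule $S$. Let $e_m$ be the cell receiving share $m$, and consider the dual prices of the job's batch. Let $y_m$ be the largest element of $G$ strictly below $\kappa_{e_m}$, or $0$ if there is none. Accounts never decrease, so Lemma 2 gives $p(y_m)\le P_{e_m}$.

If some $\kappa_{e_m}>D$, then $y_m=D$, and $(v-\omega\cdot y)^+=0$ by (2). Otherwise $y_m\ge\kappa_{e_m}-\delta$ for all $m$. Dual feasibility gives $u_i\ge(B_i-\sum_ef_i^S(e)\kappa_e)^+$. So in both cases

$$V_i(v-\omega\cdot y)^+\le u_i+\delta V_i.$$

Multiplying (3b) by $V_i$ now yields

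$$B_i\le\sum_ef_i^S(e)P_e+\alpha u_i+\alpha\delta V_i .$$

Sum this over the optimal solution, whose total volume we call $V^*$. By (6) and the welfare promise,

$$OPT\le\lambda\,OPT+\alpha W+\alpha\delta V^*.$$

That is, $OPT\le c(W+\delta V^*)$. The theorem follows because $FV^*\le OPT$ and $\beta V^*\le\beta\,\mathbb C\le OPT$. ∎

### D. The Matching Lower Bound

A *priced profile* is a triple $J=(v,\omega,y)$ as in (3b). Its *surplus* is $d_J=(v-\omega\cdot y)^+$. We first extract a finite obstruction to (3).

**Lemma 3.** *Let $1\le c<c^*$. There are finitely many ladders with weights $\mu_Y>0$ summing to one, and finitely many priced profiles with weights $\nu_J>0$, such that*

$$\sum_J\nu_J\sum_{m:\,y_m=g}\omega_m\le\sum_Y\mu_Y\Pr[Y=g]\quad\text{for every price }g, \tag{7}$$

*and $Z>cA\ge\beta$, where*

$$Z=\sum_J\nu_Jv_J,\qquad A=\sum_Y\mu_Y\,\mathrm{rev}(Y)+\sum_J\nu_Jd_J .$$

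*Proof:* Choose a profile with $v>\beta$. Apply (3b) to it with all prices equal to $D$, and apply (3a) to the constant ladder $D$. These two constraints give

$$v\le p(D)\le\lambda\beta+(1-\lambda)cD .$$

Since $\beta<v\le cD$, they exclude every $\lambda\ge1$.

Thus (3) has no solution in the product space $\lambda\in[0,1]$, $p\in[0,cD]^{[0,D]}$. This space is compact. Each constraint involves finitely many coordinates and defines a closed set. So some finite subsystem already has no solution in this space.

Add to this subsystem the two constraints above, and (3a) for the constant ladder at every price that occurs. The added constraints force $\lambda<1$ and $p\le cD$ at these prices. The resulting finite system therefore has no solution with $\lambda\ge0$ and $p\ge0$. Write its constraints as

$$\mathbb E\,p(Y)+\lambda\,(c\,\mathrm{rev}(Y)-\beta)\le c\,\mathrm{rev}(Y),$$

$$-\sum_m\omega_mp(y_m)+\lambda\,c\,d_J\le c\,d_J-v_J .$$

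By Farkas' lemma, some combination with nonnegative multipliers $\mu_Y,\nu_J$ has nonnegative coefficients and a negative right side. The coefficient of $p(g)$ gives (7). The coefficient of $\lambda$ gives $cA\ge\beta\sum_Y\mu_Y$. The right side gives $Z>cA$.

Some $\nu_J$ is positive, so some $\mu_Y$ is positive by (7). Discard zero weights and normalize. ∎

**Theorem 5.** *Under the hypotheses of Theorem 1(b), there are a number $M$ and a distribution on admissible $\varepsilon$-small inputs such that $OPT\ge M$ always, while every algorithm of the stated kind has expected welfare less than $M/c$.*

*Proof:* First let $R=1$ and $C_1=1$. Take the weights of Lemma 3, and decrease $\varepsilon$ so that

$$(1-2\varepsilon)Z>cA\ge\beta. \tag{8}$$

We use a large integer $K$. Terms $o(1)$ become arbitrarily small when we take $K$ large, and then $\theta$ and $T/\theta$ large.

*Step 1: windows.* Consider a ladder $Y$ with rungs $y_1<\dots<y_n$. Put $K_j=\lceil Ky_j/y_{j+1}\rceil$ for $j<n$, and $K_n=0$.

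A *cohort* for $Y$ is an interval of $K^q$ slots. The whole cohort is a *window of level 1*. Each window of level $j$ is cut into $K$ equal intervals. A uniformly random set of $K_j$ of them become windows of level $j+1$. The slots in the other intervals *retire at level $j$, with price $y_j$*. All random choices are independent.

The fraction of a cohort that retires at level $j$ is deterministic and equals

$$\Big(1-\frac{K_j}{K}\Big)\prod_{l<j}\frac{K_l}{K}=(1+o(1))\Pr[Y=y_j].$$

Let $Q=\lfloor T/\theta\rfloor-q$. For $1\le s\le Q+q-1$, *block* $s$ consists of the slots in $[s\theta,(s+1)\theta)$. In every block, place $\lfloor\mu_Y\theta/K^q\rfloor$ cohorts for each $Y$, all disjoint.

*Step 2: bids.* The bids of batch $b\in\{1,\dots,Q\}$ arrive at time $b\theta$ and have deadline $(b+q)\theta-1$. For $j=1,\dots,q$, this batch *owns* the slots of block $b+q-j$ that retire at level $j$. No slot has two owners.

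Each batch sees every level once. For each rung value $g$, it therefore owns $(1+o(1))\theta\sum_Y\mu_Y\Pr[Y=g]$ slots of price $g$.

For each $J$, the batch contains $\lfloor(1-2\varepsilon)\nu_J\theta/\varepsilon\rfloor$ jobs with bid $\varepsilon v_J$. Such a job has one working container for each share $m$. This container needs one slot, has demand $\varepsilon\omega_m$, and is labelled with the price $y_m$ from $J$.

For each $g$, list the owned slots of price $g$ from left to right. Pack the containers labelled $g$ into this list in a fixed order, moving to the next slot whenever a container does not fit. Every slot left behind has load greater than $1-\varepsilon$. By (7), the total demand is at most $1-\varepsilon$ times the length of the list, so the packing succeeds.

Each container is allowed to run anywhere in the level-$j$ window that contains its assigned slot, where $j$ is that slot's retirement level. To enforce a window $[t',t'']$, give the container an idle predecessor of length $t'-b\theta$ and an idle successor of length $d_i-t''$, omitting those of length zero. The job's graph is the disjoint union of these chains, and its profile is $(v;\omega)$.

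*Step 3: the optimum.* The packing in Step 2 serves all jobs. Hence $OPT\ge M$, where the total bid

$$M=(1-2\varepsilon-o(1))\,TZ$$

is deterministic. By (8), every outcome is admissible.

*Step 4: the algorithm.* Within a cohort, all level-$j$ windows contain the same number of slots retiring at level $j$. Each container's position in its list is deterministic. Its window is therefore determined by the level-$j$ windows alone. Consequently, the bids of batches $1,\dots,b$ reveal nothing about the choices made inside the level-$j$ windows of block $b+q-j$. The algorithm must commit to batch $b$ before any further bid arrives.

Define $\phi(t)=y_n$ if slot $t$ retires at the last level $n$ of its cohort, and $\phi(t)=0$ otherwise. Since $y_n\Pr[Y=y_n]=\mathrm{rev}(Y)$,

$$\sum_t\phi(t)\le(1+o(1))\,T\sum_Y\mu_Y\,\mathrm{rev}(Y).$$

Suppose the algorithm places a container in slot $t$ of its level-$j$ window. Conditioned on the bids so far and the algorithm's coins,

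$$\mathbb E\,\phi(t)=y_n\prod_{l=j}^{n-1}\frac{K_l}{K}\ge y_j,$$

and $y_j$ is the container's label. Every slot has load at most one. So the expected sum of demand times label, over all accepted containers, is at most $\sum_t\phi(t)$.

A job's bid is at most $\varepsilon d_J$ plus the sum of demand times label over its containers. The expected welfare is therefore at most

$$\sum_t\phi(t)+Q\theta\sum_J\nu_Jd_J\le(1+o(1))\,TA .$$

By (8), this is less than $M/c$.

For several resource types, first replace $\varepsilon$ by $\varepsilon\min_rC_r/\max_rC_r$. Then superpose independent copies, one per type, with demands and bids multiplied by $C_r$. Both estimates add over the copies. ∎

Theorems 3 and 4 use (3) only at prices in $G\cup\{0\}$. For a finite class and fixed $c$, these constraints form a finite linear system. If it is infeasible, then $c^*\ge c$. If it is feasible, Theorems 4 and 5 give $1/c^*\ge1/c-\delta/\max(F,\beta)$. Binary search thus computes $c^*$ to any accuracy.

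## VI. Evaluation of the Optimal Ratio

For $\varpi\ge1$, define

$$k_q(\varpi)=\min_{1\le\alpha\le q}\ \frac{\alpha}{1-\varpi(1-\alpha/q)^q}, \tag{9}$$

where only positive denominators are allowed.

**Lemma 4.** *If $\varpi\ge e/2$, then $k_q=k_q(\varpi)$ is the unique root greater than $1$ of*

$$k_q=q-(q-1)(k_q\varpi)^{-1/(q-1)}. \tag{10}$$

*As $q\to\infty$, it increases to the root $k>1$ of $k-1=\ln(k\varpi)$.*

*Proof:* Put $z=1-\alpha/q$. The reciprocal of the objective is $(1-\varpi z^q)/(q(1-z))$. Its derivative has the sign of $1-\varpi\chi(z)$, where $\chi(z)=z^{q-1}(q-(q-1)z)$ increases from $0$ to $1$ on $[0,1]$. Moreover,

$$\ln\chi(1-1/q)=\ln\frac2e+\sum_{n\ge1}\frac1{nq^n}\Big(\frac1{n+1}-\frac1{2^n}\Big)\ge\ln\frac2e .$$

So the unique solution of $\varpi\chi(z)=1$ lies in $[0,1-1/q]$ and is optimal. At this point $1/k_q=\varpi z^{q-1}$ and $k_q=q-(q-1)z$, which gives (10). Conversely, any root of (10) above $1$ gives a solution of $\varpi\chi(z)=1$ in $(0,1)$, so the root is unique.

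The function $((1-\alpha/q)^+)^q$ is nondecreasing in $q$, and hence so is $k_q$. Equation (10) gives $k_q\le1+\ln(k_q\varpi)$, so the sequence is bounded. Taking the limit in (10) finishes the proof. ∎

For $0<z<1$, let $Y_z$ be the ladder with rungs $Dz^{q-1},\dots,Dz,D$. Its top rung contributes $\mathrm{rev}(Y_z)$ to its mean, and each other rung contributes $(1-z)\,\mathrm{rev}(Y_z)$. Thus

$$\mathbb EY_z=(q-(q-1)z)\,\mathrm{rev}(Y_z)=Dz^q+q(1-z)\,\mathrm{rev}(Y_z). \tag{11}$$

**Lemma 5.** *For every ladder $Y$ and every $z\in[0,1]$,*

$$\mathbb E(Y-Dz^q)^+\le q(1-z)\,\mathrm{rev}(Y).$$

*Proof:* Let $a=Dz^q$ and $y_0=0$. We may assume that some rung exceeds $a$. For each rung $y_j>a$, put $r_j=\max(a,y_{j-1})/y_j$. Integrating the tail gives

$$\mathbb E(Y-a)^+=\mathrm{rev}(Y)\sum_j(1-r_j).$$

Pad the $r_j$ with ones to obtain $q$ numbers. Their product is at least $z^q$, so their sum is at least $qz$ by the AM–GM inequality. ∎

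### A. A Ceiling and a Welfare Promise

**Theorem 6.** *Let $\mathcal J$ consist of all profiles with ceiling $D$, and let $\beta=D/\varpi$ with $\varpi>1$. Then $c^*=k_q(\varpi)$.*

*Proof:* For the upper bound, take the optimal $\alpha$ in (9). Put $z=1-\alpha/q$, $\lambda=\varpi z^q$ and $p(y)=\max(y,Dz^q)$. Lemma 5 gives (3a). Constraint (3b) holds because $p(y)\ge y$ and $\alpha\ge1$.

For the lower bound, take any solution of (3). The profiles $(y;1)$ and $(D;1)$ at price $y$ give

$$p(y)\ge y,\qquad p(y)\ge(1-\alpha)D+\alpha y .$$

There are three cases.

- If $\alpha\ge q$, then $c\ge q\ge k_q(\varpi)$.
- If $1\le\alpha<q$, put $z=1-\alpha/q$ and apply (3a) to $Y_z$. The first inequality and (11) give $\lambda\ge\varpi z^q$. So $c\ge\alpha/(1-\varpi z^q)\ge k_q(\varpi)$.
- If $\alpha<1$, put $z=1-1/q$ and use the second inequality. This gives $\lambda\ge\varpi(1-\alpha+\alpha z^q)$, hence $1-\lambda\le\alpha(1-\varpi z^q)$. So $c\ge1/(1-\varpi z^q)\ge k_q(\varpi)$. ∎

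### B. A Ceiling and a Floor

The hard inputs behind Theorem 6 may contain jobs of very low unit value, which [1] excludes by a floor. The floor turns out to help very little, because a job can pair a cheap container with a valuable one.

Normalize $F=1$ and let $\beta\le1$. Given a solution of (3), put $\tilde p=(p-\lambda\beta)/(1-\lambda\beta)$. Since $\lambda\beta\le\lambda$ and $v\ge1$,

$$\mathbb E\,\tilde p(Y)\le c\,\mathrm{rev}(Y),\qquad \sum_m\omega_m\tilde p(y_m)\ge v\ \text{ whenever }\omega\cdot y\ge v. \tag{12}$$

**Theorem 7.** *Let $\mathcal J$ consist of all profiles with ceiling $D$ and $v\ge F>0$. Let $\rho=D/F\ge4$ and $0\le\beta\le F$. Then*

$$k_q(\rho)-O\Big(\frac{\ln\ln\rho}{\ln\rho}\Big)\le c^*\le k_q(\rho),$$

*with an absolute implied constant. The lower bound needs at most two working containers per job.*

*Proof:* Write $k_q=k_q(\rho)$.

*Upper bound.* Take the optimal $\alpha$ in (9), and put $a=\rho(1-\alpha/q)^q<1$. Use $\lambda=0$, $c=k_q=\alpha/(1-a)$ and $p(y)=(y-a)^+/(1-a)$. Lemma 5 gives (3a). Since $c\ge1/(1-a)$, the left side of (3b) is at least $(v-a)/(1-a)\ge v$.

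*Lower bound.* Take a solution of (3), and put $\psi(y)=\tilde p(y)-y$. By (12), profiles with one share give $\psi\ge0$ on $[1,\rho]$.

For $0\le x<1$ and $2\le y\le\rho/2$, take shares $(1-1/y,\,1/y)$, prices $(x,y)$ and $v=1+x(1-1/y)$. This profile is in the class because $1\le v\le2\le\rho/y$. So (12) gives

$$(y-1)\psi(x)+\psi(y)\ge0 .$$

For a ladder $Y$, let $\xi\ge0$ be the least number such that $\psi\ge-\xi$ on its rungs. If $\xi>0$, it is attained at a rung below $1$. In either case $\psi(y)\ge\xi(y-1)$ on $[2,\rho/2]$. Therefore

$$\mathbb E\,\psi(Y)\ge\xi\,\big(\mathbb E[Y\mathbf 1_{2\le Y\le\rho/2}]-1\big). \tag{13}$$

Put $k'=\max\{1,\ k_q-2-\ln(4k_q)\}$ and now set $a=1/k'$, so $1/k_q\le a\le1$. Let $Y=Y_z$ have lowest rung $a$. By (11), $\mathbb EY=a\Phi(a)$, where

$$\Phi(a)=q-(q-1)(a/\rho)^{1/(q-1)}.$$

Lemma 4 gives $\Phi(1/k_q)=k_q$. On $(0,1]$, the derivative of $\Phi$ with respect to $\ln a$ is at least $-\zeta$, where $\zeta=\rho^{-1/(q-1)}\le1$. Hence

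$$\Phi(a)\ge k_q-\zeta\ln(ak_q). \tag{14}$$

We claim that $\mathbb E\,\psi(Y)\ge0$. If $a=1$, then $\xi=0$ and the claim holds. Otherwise, use $1-z\le\ln(1/z)$. The rungs below $2$ contribute at most $a(1+\ln(2/a))$ to $\mathbb EY$. The rungs above $\rho/2$ contribute at most $a(1+\ln2)$. By (14), the remaining rungs contribute at least $a(k_q-2-\ln(4k_q))=1$. Now (13) proves the claim.

By (12) and (14),

$$c\ge\Phi(a)\ge k_q-\zeta\ln(k_q/k').$$

We have $\ln(k_q/k')=O(\ln(2k_q)/k_q)$. Also $k_q\ge\Phi(1)\ge(q-1)(1-\zeta)\ge\zeta\ln\rho$. Finally, $k_q=O(\ln\rho)$ because $k_q\le1+\ln(k_q\rho)$. These three estimates give the stated error. ∎

### C. A Bound on Total Volume Only

In [1], $D$ is defined as the largest value of $B_i/V_i$. This is weaker than (2), and the difference matters.

**Theorem 8.** *Let $n\ge2$ be an integer and $L=n^{q-1}$. Let $\mathcal J$ consist of the single profile $(F;1/L,\dots,1/L)$, and let $\beta=\sigma F$ with $0\le\sigma<1$. Then*

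$$q-\frac{q-1}{n}\le c^*\le q .$$

*Proof:* Normalize $F=1$, so that the ceiling in (2) is $L$. For $y\in\{1,n,\dots,n^{q-1}\}$, give $L/y$ shares the price $y$ and the others the price $0$. The zero ladder gives $\tilde p(0)\le0$, so (12) yields $\tilde p(y)\ge y$. Applying (12) and (11) to $Y_{1/n}$ gives the lower bound. The upper bound was noted in Sec. III-C. ∎

In these inputs all jobs have the same unit value, and the optimum occupies at least a fraction $\sigma$ of the cloud. With $D$ defined per total volume and $\sigma$ read as the occupation of the optimum, (1) tends to $1$ as $\sigma\to1$. Yet $q=4$ and $L=27$ already force a ratio of at least $3$. Under that reading, no algorithm has a guarantee depending only on $D/(\sigma F)$.

### D. Setting the Batch Interval

If every deadline is less than $H$ slots after its job's arrival, we may take $q=\max\{2,\lceil H/\theta\rceil\}$. Table I evaluates (10). Its last column is the constant of [1].

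**Table I. The optimal ratio $k_q(\varpi)$ of Theorem 6**

| $\varpi$ | $q=2$ | $q=4$ | $q=8$ | $q=24$ | $q\to\infty$ |
|---|---|---|---|---|---|
| 2 | 1.71 | 2.16 | 2.41 | 2.59 | 2.68 |
| 10 | 1.95 | 3.04 | 3.84 | 4.51 | 4.89 |
| 100 | 1.99 | 3.58 | 5.13 | 6.66 | 7.64 |

As in [1], the benchmark also waits for each batch to close. The table therefore measures the informational gain from a longer interval. A provider must weigh this gain against the jobs that expire while waiting, whose rate is estimated in [1, Sec. V-D].

## VII. Conclusion

For small bids and many slots per batch, the optimal ratio of a batch container auction is the value of a one-cell program, and a truthful-in-expectation auction approaches it. Under a ceiling per container and a welfare promise with $\varpi\ge e/2$, the constant of Ma, Zhou and Li improves to $k_q$ and no further. Three questions remain: (i) the exact ratio when a batch interval contains few slots; (ii) the exact ratio when idle containers are forbidden; and (iii) whether the same ratio is attainable when users can also misreport arrival times.
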